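# Sharp Smoothness Thresholds for k-N-N Conditional Density Estimation with Gaussian Functional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the conditional density estimator of a scalar response that fits a polynomial of degree $q$ in the distance, with nearest-neighbor (k-N-N) bandwidths for both variables. The covariate is an infinite-dimensional Gaussian element of a Hilbert space, with covariance eigenvalues $\lambda_j$. The map $x\mapsto f(\cdot|x)$ is $b$-Hölder in $L^p$, $0<b\le1$. We determine when the estimator is almost surely consistent, uniformly in the numbers of neighbors (UNN), at almost every response value.

For the local constant estimator with a kernel bounded below, and $p=1$ (total variation), the critical exponent at almost every curve is $\inf\{s:\sum_j\lambda_j^s<\infty\}$, whatever the spectrum. When $\lambda_j\asymp j^{-\alpha}$, we settle every degree and every $p$, critical cases included. Consistency over the class holds at almost every curve if and only if $q+1/p<b\alpha$. At a prescribed curve that is no rougher than a typical sample path, it holds if and only if $q+1/p<b(\alpha+1)/2$. For $p=1$, the positive results at almost every curve also require the conditional densities to be uniformly bounded in some $L^r$, $r>1$. For Brownian curves, the two total variation thresholds of the local constant estimator are $1/2$ and $2/3$.

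## 1. Introduction

Nearest-neighbor smoothers are popular in functional data analysis because their bandwidths follow the local concentration of the curves. The numbers of neighbors are chosen from the data, so convergence is needed uniformly in these numbers.

Almanjahie, Kaid, Laksaci and Rachdi [1] proved such a UNN theorem for a local linear k-N-N estimator of the conditional density. They assume a Hölder condition in the supremum norm. They also assume that halving the radius of a small ball retains a fixed proportion of its probability. This second assumption fails at almost every curve for every infinite-dimensional Gaussian law, Brownian motion included. We determine what happens for these laws.

### 1.1. Related Works

UNN consistency for functional data was developed in [2], following the uniform-in-bandwidth theory of [3]. The estimator of [1] belongs to the fast local linear family of [4]. Polynomial regression on the distance was analyzed in finite dimension in [5]. For Gaussian covariates, rates under pointwise Hölder conditions are studied in [6,7]. Smoothness in total variation was used for conditional densities in [8], in finite dimension and for an integrated loss.

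Without pointwise continuity, k-N-N consistency rests on a differentiation theorem for the law of the covariate; see [9] and the recent account [10]. For Gaussian measures, this theorem can fail even for indicators [11,12]. Tišer [13] proved it for functions in $L^r$, $r>1$, when $\lambda_{j+1}\le j^{-a}\lambda_j$ with $a>5/2$. His condition excludes polynomial and even exponential spectra. We know of no earlier result identifying the integrated smoothness that restores pointwise convergence for a general Gaussian law.

### 1.2. Contribution

We identify this smoothness for every Gaussian law. For polynomial spectra, we also find the exact cost of raising the degree of the fit, and we give rates.

The main tool is the oscillatory estimate (18). It shows that averages over spheres around a typical curve vary more slowly with the radius than they can around a prescribed curve. This produces two different thresholds.

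Three ideas are borrowed. Exponential tilting with a local limit theorem is standard for small balls [6,14]. The use of $L^2$ decay to control spherical means is due to Stein [15], and their expression through complex Gaussians appears in [16]. Our second counterexample uses the fact that a high-dimensional Gaussian ball puts its mass on atypical points, which is the mechanism behind [11].

### 1.3. Organization

Section 2 describes the estimator and the assumptions. The theorems are given in Section 3 and discussed in Sections 4 and 5. Section 6 proves the lemmas and constructs the counterexamples.

## 2. Methodology: Notations and Background

### 2.1. Model and Its Estimator

Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $\mathcal F$ is an infinite-dimensional separable Hilbert space. Let $\mu$ and $\nu$ be the laws of $X$ and $Y$, and let $f(y|x)$ be a jointly measurable conditional density. For a curve $x$, put
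$$d=\|X-x\|,\qquad d_i=\|X_i-x\|,\qquad \zeta(h)=\zeta_x(h)=P(d\le h).$$

Let $\hbar_k$ be the $k$th smallest $d_i$, and let $\flat_l$ be the $l$th smallest $|Y_i-y|$. Write $H_\flat=\flat^{-1}H(\cdot/\flat)$. For a fixed integer $q\ge0$, define $\hat f_{k,l}(y|x)=\Pi(0)$, where $\Pi$ minimizes
$$\sum_{i=1}^n\big(H_{\flat_l}(y-Y_i)-\Pi(d_i)\big)^2K(d_i/\hbar_k)\tag{1}$$
among polynomials of degree at most $q$. The estimator is $0$ if the minimizer is not unique. The case $q=0$ is the local constant estimator, and $q=1$ is the construction of [1].

### 2.2. Functional Statistics Framework: General Assumptions

**Assumption 1.** *Gaussian Regressor Condition.* $X$ is centered Gaussian. Its covariance has an orthonormal eigenbasis with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

Set
$$b^*=\inf\Big\{s>0:\sum_j\lambda_j^s<\infty\Big\}\in[0,1].$$
The spectrum is *polynomial of order $\alpha>1$* if $\lambda_j\asymp j^{-\alpha}$. In that case $b^*=1/\alpha$. Brownian motion in $L^2[0,1]$ has $\alpha=2$.

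Let $x_j$ be the coordinates of $x$, and put $u_j=x_j/\sqrt{\lambda_j}$. We call $x$ *regular* if
$$C_x:=\sup_{N\ge1}N^{-1}\sum_{j\le N}u_j^2<\infty.\tag{2}$$
Almost every curve is regular, by the law of large numbers. So is every curve in the Cameron–Martin space.

**Assumption 2.** *Smoothness Condition.* For some $b\in(0,1]$ and $p\in[1,\infty]$,
$$\|f(\cdot|x)-f(\cdot|x')\|_{L^p(\mathbb R)}\le C\|x-x'\|^b\qquad(x,x'\in\mathcal F).\tag{3}$$

For $p=\infty$, this is the Hölder condition of [1] in the covariate. For $p<\infty$, it does not imply continuity of $x\mapsto f(y|x)$. In two statements with $p=1$, we also require
$$\sup_x\int f(y|x)^r\,dy<\infty\quad\text{for some }r>1.\tag{4}$$

**Assumption 3.** *Kernel Condition.* $H$ has bounded variation, support in $[-1,1]$, and integral $1$. Moreover, $K(u)=(1-u)^\kappa K_0(u)\mathbb 1_{[0,1]}(u)$, where $\kappa\ge0$ is an integer and $K_0$ is positive and $C^1$ on $[0,1]$.

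This includes the uniform kernel ($\kappa=0$) and the quadratic kernel used in the numerical work of [1] ($\kappa=1$).

**Assumption 4.** *Smoothing Parameter Condition.* The ranges $k_{1,n}\le k\le k_{2,n}$ and $l_{1,n}\le l\le l_{2,n}$ satisfy
$$\frac{k_{2,n}+l_{2,n}}n\to0,\qquad \frac{k_{1,n}l_{1,n}}{n(\log n)^{6q+2\kappa+1}}\to\infty .$$

## 3. Main Results and Proofs

We say that *the UNN bound holds at $(x,y)$ with exponent $\eta>0$* if $H_\flat*f(\cdot|x)(y)\to f(y|x)$ as $\flat\to0$ and, almost surely and uniformly over the ranges of $k$ and $l$,
$$\hat f_{k,l}(y|x)=H_{\flat_l}*f(\cdot|x)(y)+O\Big(\big(\log\tfrac nk\big)^{-\eta}+(\log n)^{3q+\kappa}\sqrt{\tfrac{n\log n}{kl}}\Big),\qquad \flat_l\asymp\frac ln.\tag{5}$$
The constants may depend on $(x,y)$. This implies $\sup_{k,l}|\hat f_{k,l}(y|x)-f(y|x)|\to0$ almost surely. If $f(\cdot|x)$ is $b_2$-Hölder, the first term in (5) equals $f(y|x)+O((l/n)^{b_2})$.

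For the converse results, let $k_n=\lfloor n^\gamma\rfloor$ and $l_n=\lfloor n^{\gamma'}\rfloor$, where $\gamma,\gamma'\in(0,1)$ and $\gamma+\gamma'>1$. We say that *the lower bound holds at $(x,y)$ with exponent $\beta\ge0$* if, for each such pair of sequences,
$$\limsup_{n\to\infty}\,(\log n)^\beta\,|\hat f_{k_n,l_n}(y|x)-f(y|x)|>0\quad\text{almost surely}.\tag{6}$$
With $\beta=0$, this rules out strong consistency, and hence UNN consistency over any ranges containing these sequences. A *bounded model* is a conditional density supported on $[0,1]$, with values in $[1/2,3/2]$ there.

Assumptions 1, 3 and 4 are in force throughout.

**Theorem 1** (every Gaussian law). *Let $q=\kappa=0$ and $p=1$.*

*(a) If $b>b^*$ and $f$ satisfies (3) and (4), then the UNN bound holds with some $\eta>0$ at $\mu\otimes\nu$-almost every $(x,y)$.*

*(b) Suppose $\limsup_j j\lambda_j^b>0$, which holds whenever $b<b^*$. For every $\varepsilon>0$, there are a bounded model satisfying (3) and a set $E$ with $\mu(E)\ge1-\varepsilon$ such that the lower bound holds with exponent $0$ for all $x\in E$ and almost all $y\in[0,1]$.*

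For a polynomial spectrum, put
$$\beta_0=\frac{b(\alpha-1)}2,\qquad \beta_{\rm ae}=\frac12\Big(b\alpha-q-\frac1p\Big),\qquad \beta_{\rm fix}=\frac{b(\alpha+1)}2-q-\frac1p .\tag{7}$$

**Theorem 2** (almost every curve). *Let the spectrum be polynomial of order $\alpha$.*

*(a) Suppose that $\beta_{\rm ae}>0$ and that $f$ satisfies (3), together with (4) if $p=1$. Then the UNN bound holds at $\mu\otimes\nu$-almost every $(x,y)$, for every $0<\eta<\min(\beta_0,\beta_{\rm ae})$.*

*(b) For every $\varepsilon>0$, there are a bounded model satisfying (3) and a set $E$ with $\mu(E)\ge1-\varepsilon$ such that the lower bound holds with exponent $\max(\beta_{\rm ae},0)$ for all $x\in E$ and almost all $y\in[0,1]$.*

**Theorem 3** (a prescribed curve). *Let the spectrum be polynomial of order $\alpha$, and let $x$ be regular.*

*(a) If $\beta_{\rm fix}>0$ and $f$ satisfies (3), then the UNN bound holds at $(x,y)$ for $\nu$-almost every $y$, for every $0<\eta<\min(\beta_0,\beta_{\rm fix})$.*

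*(b) There is a bounded model satisfying (3) for which the lower bound holds at $(x,y)$ with exponent $\max(\beta_{\rm fix},0)$, for almost all $y\in[0,1]$.*

For an integrable function $\varphi$ on $\mathcal F$, let $A_h\varphi=E[\varphi(X)\mid d\le h]$. Let $\Lambda_h\varphi$ be the value at $0$ of the population version of the fit (1), with response $\varphi(X)$ and bandwidth $h$; see (13). When $\varphi=f(y|\cdot)$, we write $A_hf(y)$ and $\Lambda_hf(y)$. For a sufficiently small $h_0=h_0(x)>0$, define
$$\Phi(y)=\sup_{0<h\le h_0}|\log\zeta(h)|^\eta\big(|\Lambda_hf(y)-f(y|x)|+|A_hf(y)-f(y|x)|\big).\tag{8}$$

**Proof of Theorems 1–3.** For Theorem 1(a), choose $\alpha$ with $b^*<1/\alpha<b$. Then $\alpha>1$, $\lambda_j=O(j^{-\alpha})$ and $\beta_{\rm ae}>0$. In each part (a), Lemma 2 or Lemma 3 below therefore shows that $\Phi$ is locally integrable.

Consequently, $\nu$-almost every $y$ is a Lebesgue point of both $\Phi$ and $f(\cdot|x)$, at which the distribution function of $Y$ has a finite positive derivative. At such a point, for small $h$ and $\flat$,
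$$|H_\flat*(\Lambda_hf-f(\cdot|x))(y)|\le C|\log\zeta(h)|^{-\eta},\qquad \int_{y-\flat}^{y+\flat}A_hf\le C\flat .$$
Lemma 1 now gives (5). Parts (b) are proved in Sections 6.5 and 6.6. □

**Lemma 1.** *Suppose that the spectrum is polynomial or that $q=\kappa=0$. Let $x$ be regular. Let the distribution function of $Y$ have a finite positive derivative at $y$, and suppose that $P(d\le h,|Y-y|\le\flat)\le C\zeta(h)\flat$ for all small $h,\flat$. Then, almost surely and uniformly in $k,l$, we have $n\zeta(\hbar_k)/k\to1$, $\flat_l\asymp l/n$, and*
$$\hat f_{k,l}(y|x)=H_{\flat_l}*\Lambda_{\hbar_k}f(y)+O\Big((\log n)^{3q+\kappa}\sqrt{n\log n/(kl)}\Big).$$

**Lemma 2.** *Suppose that the spectrum is polynomial of order $\alpha$, or that $q=\kappa=0$ and $\lambda_j=O(j^{-\alpha})$ with $\alpha>1$. Assume (3), and also (4) if $p=1$. If $0<\eta<\min(\beta_0,\beta_{\rm ae})$, then $\Phi$ is locally integrable for $\mu$-almost every $x$.*

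**Lemma 3.** *Suppose that the spectrum is polynomial of order $\alpha$, and assume (3). If $0<\eta<\min(\beta_0,\beta_{\rm fix})$, then $\Phi$ is locally integrable for every regular $x$.*

## 4. Discussion on the Impact of the Main Results

**UNN consistency vs. consistency at one bandwidth.** Condition (3) gives $\|A_hf-f(\cdot|x)\|_p\le Ch^b$ for every $b>0$. Thus no threshold appears in the integrated local constant bias at one bandwidth. It appears because different response values can be damaged at different bandwidths. Above the threshold, all selections are safe, as (5) shows directly.

**Corollary 1.** *Under the hypotheses of any part (a), let $(\hat k,\hat l)$ be chosen within the ranges of Assumption 4 by any rule, such as cross-validation or a rule depending on $(x,y)$. Then $\hat f_{\hat k,\hat l}(y|x)\to f(y|x)$ almost surely at the points specified there.*

**Local linear vs. local constant estimation.** The distances of Gaussian neighbors crowd near $\hbar_k$, so the fit must be extrapolated over a comparatively long interval to reach $0$. Each additional degree raises the required smoothness by $1/\alpha$ at a typical curve, and by $2/(\alpha+1)$ at a prescribed one. When $q+1/p\ge b$, both $\beta_{\rm ae}$ and $\beta_{\rm fix}$ are at most $\beta_0$. The upper and lower rate exponents then agree.

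**Table 1.** Values of $b\in(0,1]$ that guarantee UNN consistency for Brownian curves.

| Estimator | Norm in (3) | Almost every curve | Prescribed regular curve |
|---|---|---|---|
| Local constant | $L^\infty$ | all | all |
| Local constant | $L^2$ | $b>1/4$ | $b>1/3$ |
| Local constant | $L^1$ | $b>1/2$, under (4) | $b>2/3$ |
| Local linear | $L^\infty$ | $b>1/2$ | $b>2/3$ |
| Local linear | $L^2$ | $b>3/4$ | none |
| Local linear | $L^1$ | none | none |

**Differentiation of Gaussian measures.** Lemma 2 is also a differentiation theorem. Under (3) and (4), with $p=1$ and $b>b^*$, the ball averages of $f(y|\cdot)$ converge to $f(y|x)$ at almost every $(x,y)$. This covers Wiener measure when $b>1/2$, although the sections $f(y|\cdot)$ need not be continuous.

## 5. Conclusions and Perspectives

For Gaussian curves, UNN consistency is governed by the spectrum, the degree of the fit, and the norm in which smoothness is measured. The conditions obtained are necessary and sufficient for polynomial spectra.

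Two questions are not settled here. We do not know whether (4) can be removed from Theorems 1 and 2. For an arbitrary spectrum, Theorem 1 also leaves open the case where $b=b^*$ and $j\lambda_j^b\to0$. Other distances, notably the supremum norm, would require a substitute for (18).

## 6. Proofs of the Intermediate Results

We write $\lesssim$ for an inequality up to a constant. Except in the proof of Lemma 1, $X_j$ denotes the $j$th coordinate of $X$.

### 6.1. Preliminary Estimates

**Tilting.** Fix a regular $x$, and let $S=d^2$. Let $P_t$ have density proportional to $e^{-tS/2}$ with respect to $\mu$. The estimates below concern large $t$. Put
$$\rho_j=\frac{t\lambda_j}{1+t\lambda_j},\qquad \tau_j=\frac{\lambda_j}{1+t\lambda_j},\qquad D=D(t)=\sum_j\rho_j^2,\qquad \sigma=\frac{\sqrt D}t .$$
Then $D(t)\uparrow\infty$ and $D(2t)\le4D(t)$.

Under $P_t$, the $X_j$ are independent $N(\rho_jx_j,\tau_j)$. The mean $z_j$ of $Z_j=X_j-x_j$ satisfies $z_j^2\le\tau_ju_j^2$. By (2) and summation by parts, $\sum c_ju_j^2\le C_x\sum c_j$ for every nonnegative nonincreasing sequence $(c_j)$. Hence
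$$m(t):=E_tS\asymp\sum_j\tau_j,\qquad -2m'(t)=\operatorname{Var}_tS=\sum_j(2\tau_j^2+4\tau_jz_j^2)\asymp\sigma^2,\tag{9}$$
with constants depending only on $C_x$. If $\lambda_j=O(j^{-\alpha})$, then $D\le tm(t)\lesssim t^{1/\alpha}$. For a polynomial spectrum, these three quantities are comparable.

Since $(1+a)^{\rho^2}\le1+\rho^2a$ for $a\ge0$ and $0\le\rho\le1$,
$$|E_te^{i\omega S}|\le\prod_j(1+4\omega^2\tau_j^2)^{-1/4}\le\Theta_D(\sigma\omega),\qquad \Theta_D(z):=(1+4z^2/D)^{-D/4}.\tag{10}$$
The function $\Theta_D$ decreases with $D$. Thus, for every $a>0$, we have $\Theta_D(z)\le C_a(1+|z|)^{-a}$ once $t$ is large.

The $r$th cumulant of $S$ is $2^{r-1}(r-1)!\sum_j\tau_j^{r-1}(\tau_j+rz_j^2)$. For $r\ge3$, it is $O(t^{2-r}\sigma^2)=o(\sigma^r)$. So the standardized $S$ is asymptotically normal. By (10) and Fourier inversion, its density converges uniformly to the normal density. In particular, the density $p_t$ of $S$ satisfies, for each fixed integer $a\ge0$ and each fixed $L$,
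$$\|p_t^{(a)}\|_\infty\lesssim\sigma^{-1-a},\qquad p_t(s)\asymp\sigma^{-1}\quad\text{when }|s-m(t)|\le L\sigma .\tag{11}$$

**The edge of a ball.** Associate with each small $h$ the unique $t$ such that $m(t)=h^2$. The density $\pi$ of $S$ under $\mu$ is proportional to $e^{ts/2}p_t(s)$. Use (11) and $1/t=o(\sigma)$. Conditionally on $d\le h$, the variable $t(h^2-S)/2$ has density at most $Ce^{-u}$, and this density converges to $e^{-u}$, $u>0$. Moreover,
$$\frac{\pi(h^2)}{\zeta(h)}\sim\frac t2,\qquad |\log\zeta(h)|\asymp\int_1^t\frac{D(u)}u\,du,\qquad A_h|\varphi|\lesssim\sqrt D\,E_t|\varphi|.\tag{12}$$
The second relation follows by integrating the first and using (9). The third follows from $E_t[e^{t(S-h^2)/2}\mathbb 1_{S\le h^2}]\asymp(t\sigma)^{-1}$. Thus $|\log\zeta(h)|\gtrsim D$ always, and $|\log\zeta(h)|\lesssim t^{1/\alpha}$ when $\lambda_j=O(j^{-\alpha})$.

Put $v=th(h-d)$ and $v_0=th^2\ge D$. Then $t(h^2-S)/2=v-v^2/(2v_0)$, which lies between $v/2$ and $v$ on the ball. Conditionally on the ball, $v$ therefore has uniformly exponential tails and converges in law to a standard exponential variable. In particular, $\zeta(h/2)/\zeta(h)\to0$, as stated in the introduction.

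**The population fit.** Let $e(v)=(1,v,\dots,v^q)^\top$ and $w(v)=v^\kappa K_0(1-v/v_0)$. The matrix $M=A_h[wee^\top]$ converges to a positive definite limit, and
$$\Lambda_h\varphi=e(v_0)^\top M^{-1}A_h[we\varphi]=:A_h[\mathcal P_h(v)\varphi],\qquad |\mathcal P_h(v)|\lesssim v_0^q(1+v)^{q+\kappa}.\tag{13}$$
Also, $v_0^{-q}\mathcal P_h$ converges locally uniformly to a nonzero polynomial $\mathcal P_\infty$.

The functional $\Lambda_h$ depends on $\varphi$ only through $E[\varphi\mid d]$. It maps a polynomial in $d$ of degree at most $q$ to its value at $0$. By (13), for fixed $r\ge0$,
$$|g(d)|\le(1-d/h)^r\text{ on }[0,h]\quad\Longrightarrow\quad|\Lambda_hg|\lesssim v_0^{q-r}.\tag{14}$$

**Spherical means.** Let $G(s)=E[\varphi(X)\mid S=s]$, which is the same under $\mu$ and $P_t$. The Fourier transform of $(G-E_t\varphi)p_t$ is
$$c_t(\omega)=E_t[(\varphi-E_t\varphi)e^{i\omega S}].$$
Fourier inversion, (11) and the quotient rule give, for $0\le a\le r$ and $|s-m(t)|\le L\sigma$,
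$$\sigma^a\big|\partial_s^a(G(s)-E_t\varphi)\big|\lesssim\Xi_r(t):=\int(1+|z|)^r|c_t(z/\sigma)|\,dz.\tag{15}$$
Whenever the integral is finite, we use the resulting $C^r$ version of $G$.

**Two elementary devices.** If $\varphi$ is real and $b$-Hölder with constant $1$, then $\varphi_\delta(z)=\inf_{z'}\{\varphi(z')+\delta^{b-1}\|z-z'\|\}$ satisfies
$$|\varphi-\varphi_\delta|\le\delta^b,\qquad \operatorname{Lip}\varphi_\delta\le\delta^{b-1}.\tag{16}$$
Next, let $J$ be a power of two, and suppose that $\|W_i-W_{i'}\|_p\le(L|i-i'|/J)^b$ for $0\le i,i'\le J$. Summing the largest increment at each dyadic level gives
$$\Big\|\max_i|W_i-W_0|\Big\|_p\le\sum_{1\le 2^r\le J}2^{r/p}(L2^{-r})^b\lesssim\log(2J)\,\{L^b+J^{1/p}(L/J)^b\}.\tag{17}$$

### 6.2. Proof of Lemma 1

Let $P$ and $P_n$ be the law and the empirical law of $(d,Y)$. We use the relative Vapnik–Chervonenkis inequality [17] and the Borel–Cantelli lemma. Almost surely, for large $n$, every product $R$ of two intervals satisfies
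$$|P_n(R)-P(R)|\lesssim\sqrt{P(R)\log n/n}+\log n/n .$$
Assumption 4 implies $k/\log n\to\infty$ and $l/\log n\to\infty$ uniformly. This gives the assertions about $h=\hbar_k$ and $\flat=\flat_l$.

The estimator is $e(v_0)^\top\hat M^{-1}\hat{\mathbf c}$. Here $\hat M$ and $\hat{\mathbf c}$ are obtained from $M$ and $\mathbf c=E[weH_\flat(y-Y)\mid d\le h]$ by replacing $P$ with $P_n$, keeping the normalization $\zeta(h)$.

Write each function of bounded variation as a signed mixture of indicators of intervals. Since $k\flat/\log n\to\infty$, the preceding inequality gives
$$\|\hat M-M\|\lesssim v_0^{2q+\kappa}\sqrt{\frac{\log n}k},\qquad \|\hat{\mathbf c}-\mathbf c\|\lesssim v_0^{q+\kappa}\sqrt{\frac{\log n}{k\flat}} .$$
Each function $v^a\mathbb 1_{d\le h}$ is a positive mixture of indicators of balls. The hypothesis of the lemma therefore gives $\|\mathbf c\|\lesssim A_h(1+v)^{q+\kappa}\lesssim1$.

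Finally, $\|e(v_0)\|\lesssim v_0^q$. For a polynomial spectrum, $v_0\asymp|\log\zeta(h)|\lesssim\log n$; if $q=\kappa=0$, no power of $v_0$ occurs. Hence $\hat M-M\to0$, and the stated bound follows. □

### 6.3. Proof of Lemma 2

All norms in $y$ are taken on a fixed bounded interval $I$. If $p=\infty$, replace it by a large finite value, which the strict inequality on $\eta$ permits.

**Step 1: An oscillatory estimate.** Draw $x$ from $\mu$, and then draw $X$ from the corresponding $P_t$. Let $\mu_t$ be the resulting law of $X$, and define
$$U_\omega\varphi(x)=E\big[\varphi(X)e^{i\omega\|X-x\|^2}\,\big|\,x\big].$$
We claim that
$$\|U_\omega\|_{L^2(\mu_t)\to L^2(\mu)}\le\prod_j(1+4\omega^2\tau_j^2)^{-1/4}\le\Theta_D(\sigma\omega).\tag{18}$$

The pairs $(x_j,X_j)$ are independent. Thus $U_\omega$ is the tensor product of any finite number of its coordinate operators with a contraction. It suffices to treat one coordinate.

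The variance of $X_j$ is $V_j=\lambda_j(1-\rho_j+\rho_j^2)\le\lambda_j$. The correlation $\varrho$ of $x_j$ and $X_j$ satisfies $1-\varrho^2=\tau_j/V_j$. Standardize this pair to $(u,\xi)$, and remove the unimodular factors $e^{i\omega x_j^2}$ and $e^{i\omega X_j^2}$. The operator becomes
$$U\varphi(u)=E[\varphi(\xi)e^{i\theta u\xi}\mid u],\qquad \theta=-2\omega\sqrt{\lambda_jV_j}.$$

Let $u'$ be a conditionally independent copy of $u$ given $\xi$. Then
$$UU^*\psi(u)=E[\psi(u')e^{i\theta(u-u')\xi}\mid u].$$
Given $(u,u')$, the variable $\xi$ is normal with variance $a=(1-\varrho^2)/(1+\varrho^2)$. Relative to the symmetric law of $(u,u')$, the kernel of $UU^*$ therefore has modulus $\exp\{-a\theta^2(u-u')^2/2\}$. Given $u$, the variable $u'$ is normal with variance $1-\varrho^4$. Schur's test yields
$$\|U\|^2\le\sup_uE\big[e^{-a\theta^2(u-u')^2/2}\,\big|\,u\big]\le\{1+\theta^2(1-\varrho^2)^2\}^{-1/2}.$$
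Since $|\theta|(1-\varrho^2)=2|\omega|\tau_j\sqrt{\lambda_j/V_j}\ge2|\omega|\tau_j$, this proves (18).

The operator $U_\omega$ is also an $L^1$ contraction. By interpolation, its $L^r$ norm is at most $\Theta_D(\sigma\omega)^{2-2/r}$ for $1<r\le2$.

**Step 2: High frequencies.** Let $T$ run through large powers of two. Choose a power of two $J\asymp\sqrt{D(T)}$, and put $t_i=T(1+i/J)$ for $0\le i\le J$. Fix a small $\epsilon>0$. For $\varphi=f(y|\cdot)$, split the integral $\Xi_q(t_i)$ at $|z|=T^\epsilon$ into $\Xi_i^{\rm low}+\Xi_i^{\rm high}$.

Put $F(x,y)=f(y|x)$ if $p=1$, and $F(x,y)=f(y|x)-f(y|0)$ otherwise. By (4) or (3), respectively, $F$ is bounded in $L^r(\mu_t\otimes dy|_I)$ for some $r\in(1,2]$, uniformly in $t$. Moreover,
$$c_t(\omega)=U_\omega F-(U_0F)(U_\omega1).$$
Step 1 and (10) give $\iint\sum_i\Xi_i^{\rm high}\,dy\,d\mu=O(T^{-a})$ for every $a$. Here we used $J\lesssim T$ and the rapid decay of $\Theta_D$. Summing over $T$, we obtain, for $\mu$-almost every $x$,
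$$\Big\|\max_i\Xi_i^{\rm high}\Big\|_1=O(T^{-a})\quad\text{for every }a.$$
Fix a regular $x$ with this property.

**Step 3: Low frequencies.** The covariance of $P_t$ has norm at most $1/t$. The Gaussian Poincaré inequality and (16), with $\delta=t^{-1/2}$, give $E_t|\varphi-E_t\varphi|\lesssim t^{-b/2}$ for a real $b$-Hölder function with bounded constant.

Apply this to $\varphi=\int_I\psi(y)f(y|\cdot)\,dy$, where $\psi$ is bounded and lies in the unit ball of the dual of $L^p(I)$. Duality gives $\|c_t(\omega)\|_p\lesssim t^{-b/2}$ for every $\omega$. Consequently,
$$\Big\|\max_i\Xi_q(t_i)\Big\|_1\lesssim J^{1/p}\,T^{-b/2+(q+1)\epsilon}.\tag{19}$$

**Step 4: The tilted means.** Couple the laws $P_t$ by $Z_j(t)=z_j(t)+\sqrt{\tau_j(t)}\,\xi_j$, with independent standard normal $\xi_j$. Then
$$E\|t\,\partial_tZ(t)\|^2\le\sum_j\rho_j^2(z_j^2+\tau_j)\lesssim D/t .$$
For $t,t'\in[T,2T]$, condition (3) therefore gives
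$$\|E_tf-E_{t'}f\|_p\lesssim\big(\sqrt{D/T}\,|t-t'|/T\big)^b,\qquad \|E_Tf-f(\cdot|x)\|_p\lesssim m(T)^{b/2}.$$
By (17) and $D/T\le m(T)$,
$$\Big\|\max_i|E_{t_i}f-f(\cdot|x)|\Big\|_p\lesssim\log T\,\{m(T)^{b/2}+J^{1/p}T^{-b/2}\}.\tag{20}$$

**Step 5: Conclusion.** Let $g_y(d)=E[f(y|X)\mid d]$. By (9), consecutive values $m(t_i)$ are $O(\sigma)$ apart. So (15) applies throughout $[m(2T),m(T)]$. If $q\ge1$, the spectrum is polynomial and $m(T)/\sigma\asymp J$. Define
$$\Omega_T(y)=\sup_{m(2T)\le d^2\le m(T)}\Big\{|g_y(d)-f(y|x)|+\sum_{a=1}^qd^a|g_y^{(a)}(d)|\Big\}.$$
We have $J\lesssim T^{1/(2\alpha)}$ and $m(T)\lesssim T^{1/\alpha-1}$. Thus (15), (19) and (20) yield
$$\|\Omega_T\|_1\lesssim T^{(q+1)\epsilon}\big(T^{-\beta_0/\alpha}+T^{-\beta_{\rm ae}/\alpha}\big).$$
For small $\epsilon$, it follows that $\Omega=\sum_TT^{\eta/\alpha}\Omega_T$ is integrable on $I$.

On $(0,h]$, the expression in braces is at most $Ct^{-\eta/\alpha}\Omega(y)$. This bounds $|A_hf-f|$, and also $|\Lambda_hf-f|$ when $q=0$.

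If $q\ge1$, expand $g_y-f(y|x)$ at $h$ to degree $q-1$. The Taylor polynomial is $O(t^{-\eta/\alpha}\Omega)$ on $[0,h]$. The remainder is $O(t^{-\eta/\alpha}\Omega\,(1-d/h)^q)$, by Taylor's formula for $d\ge h/2$ and by the preceding bounds for $d<h/2$. Polynomial reproduction and (14) give $|\Lambda_hf-f|\lesssim t^{-\eta/\alpha}\Omega$. Since $|\log\zeta(h)|\lesssim t^{1/\alpha}$, we conclude that $\Phi\lesssim\Omega$. □

### 6.4. Proof of Lemma 3

Again work on a bounded interval, with $p<\infty$. Write $a_\varphi(s)=A_{\sqrt s}\varphi$. This function is locally absolutely continuous, and
$$a_\varphi'(s)=\frac{\pi(s)}{\zeta(\sqrt s)}\{E[\varphi\mid S=s]-a_\varphi(s)\}.\tag{21}$$
In particular, $|a_\varphi'(h^2)|\lesssim t\|\varphi\|_\infty$. Statements about derivatives are understood almost everywhere.

**Step 1: Lipschitz functions.** We show that, for every $\epsilon>0$,
$$|a_\varphi'(h^2)|\lesssim D^\epsilon h^{-1}\operatorname{Lip}\varphi .\tag{22}$$
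Assume $\operatorname{Lip}\varphi\le1$. Let $N=\lfloor t^{1/\alpha}\rfloor\asymp D$, and put
$$R=\sum_{j\le N}Z_j^2,\qquad V=\frac{(Z_1,\dots,Z_N)}{2R},\qquad \Gamma=N-2-\sum_{j\le N}\frac{X_jZ_j}{\lambda_j},\qquad W=\frac\Gamma{2R}.$$
Apply the divergence theorem in the first $N$ coordinates, with the others fixed. The singularity of $V$ contributes nothing because $N\ge3$. We obtain
$$\partial_sE[\varphi\mathbb 1_{S\le s}]=E[(\langle\nabla\varphi,V\rangle+\varphi W)\mathbb 1_{S\le s}].$$
Using this also with $\varphi=1$, we have, for any constant $w_0$,
$$a_\varphi'(h^2)=A_h\langle\nabla\varphi,V\rangle+A_h[(\varphi-A_h\varphi)(W-w_0)].\tag{23}$$

In the next two displays, norms are in $L^r(P_t)$, with $r<\infty$ fixed. For $j\le N$, we have $\tau_j\asymp1/t$, so $E_te^{-\theta R}\le(1+c\theta/t)^{-N/2}$ for $\theta>0$. This controls the negative moments of $R$. Direct calculation using (2) gives
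$$E_tR\asymp\frac Dt,\qquad \|R^{-1}\|_r\lesssim\frac tD,\qquad \operatorname{Var}_tR\lesssim\frac D{t^2},\qquad |E_t\Gamma|+\operatorname{Var}_t\Gamma\lesssim D .$$
Take $w_0=E_t\Gamma/(2E_tR)$, so that $2R(W-w_0)=\Gamma-E_t\Gamma-2w_0(R-E_tR)$. Equivalence of moments for quadratic Gaussian polynomials and Gaussian concentration give
$$\|W-w_0\|_r\lesssim t/\sqrt D,\qquad \||V|\|_r\lesssim\sqrt{t/D},\qquad \|\varphi-E_t\varphi\|_r\lesssim t^{-1/2}.$$
By (12), passing from $P_t$ to the conditional law on the ball costs a factor $O(D^{1/(2r)})$ in each norm. Take $r$ large in (23). Since $\sqrt{t/D}\asymp1/h$, we obtain (22).

**Step 2: Hölder densities.** Consider a block $s\in[s_0/4,s_0]$, on which $t$, $D$ and $h$ vary by bounded factors. Write $a(s)=A_{\sqrt s}f$, and put $\delta=1/(th)\asymp D^{-(\alpha+1)/2}$.

Combine (16), (21) and (22), and use duality with a countable norming set. Approximation at scale $\delta$ and at scale $|s-s'|/h$ gives, respectively,
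$$\|a'(s)\|_p\lesssim D^\epsilon t\delta^b,\qquad \|a(s)-a(s')\|_p\lesssim D^\epsilon(|s-s'|/h)^b.$$
Divide the block into $J\asymp D$ equal cells, with $J$ a power of two. Their lengths are comparable to $1/t$. Let $\Psi(y)$ be the maximum over the cells of $\int_{\rm cell}|a'(s)(y)|\,ds$. Then $\|\Psi\|_p\lesssim D^{1/p+\epsilon}\delta^b$. By (17),
$$\Big\|\sup_{\rm block}|a(s)-f(\cdot|x)|\Big\|_p\lesssim D^{2\epsilon}(h^b+D^{1/p}\delta^b).\tag{24}$$

**Step 3: The polynomial fit.** Let $h^2=s\in[s_0/2,s_0]$ and $G(s')=E[f(y|X)\mid S=s']$. Since $\Lambda_h1=1$,
$$\Lambda_hf-a(s)=\zeta(h)^{-1}\int_0^s\mathcal P_h\,\{G(s')-a(s)\}\,\pi(s')\,ds'.$$
On $[s_0/4,s]$, formula (21) gives
$$|G(s')-a(s)|\lesssim(1+t(s-s'))\Psi+t^{-1}|a'(s')|.$$
Also, $|\mathcal P_h|\pi(s')/\zeta(h)\lesssim D^qte^{-t(s-s')/4}$. This part of the integral is therefore $O(D^q\Psi)$.

The remaining part is at most
$$CD^{2q+\kappa}e^{-cD}\Big(E\big[|f(y|X)-f(y|x)|\,\big|\,S\le s_0/4\big]+|a(s)-f(y|x)|\Big).$$
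Its supremum over $s$ is negligible in $L^p$, by (3) and (24).

Thus the supremum of $|\Lambda_hf-f|+|A_hf-f|$ over $s_0/2\le h^2\le s_0$ has $L^p$ norm $O(D^{2\epsilon}(D^{-\beta_0}+D^{-\beta_{\rm fix}}))$. Multiply by $D^\eta\asymp|\log\zeta(h)|^\eta$, and sum over dyadic $s_0$. The sum converges for small $\epsilon$. □

### 6.5. Proof of Theorem 3(b)

We begin with three observations used in both constructions.

(i) For a power of two $J$ and $0\le i<J$, let $\chi_{J+i}$ be the Haar function with values $\pm1$ on the two halves of $[i/J,(i+1)/J)$. By the Borel–Cantelli lemma, almost every $y\in(0,1)$ is at distance at least $J^{-2}$ from the multiples of $1/(2J)$, for all large $J$. If $J\lesssim\log n$, all Haar functions of that level are then constant on a window of radius $O(l_n/n)$ around $y$.

(ii) Consider
$$f(y|x')=\mathbb 1_{[0,1]}(y)+\sum_ra_r\varphi_r(x')\chi_{j_r}(y),\tag{25}$$
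where $0\le a_r\le1/2$, $0\le\varphi_r\le1$, and the sets $\{\varphi_r\ne0\}$ are disjoint. This is a bounded model. It satisfies (3) if $\operatorname{Lip}\varphi_r\lesssim1/\delta_r$ and $a_rj_r^{-1/p}\lesssim\delta_r^b$. Indeed, each term is then $b$-Hölder in $L^p$ with a uniform constant, and at most two terms contribute to any difference.

(iii) Lemma 1 applies to a bounded model at almost every $y\in(0,1)$. Along $(k_n,l_n)$, its error is bounded by a negative power of $n$. Also, $\zeta(\hbar_{k_n})\sim n^{\gamma-1}$ almost surely. Hence every sufficiently small ball probability is attained, up to a factor $1+o(1)$, at some $n$.

Now fix a regular $x$, and let $\beta=\max(\beta_{\rm fix},0)$. Define $r_j$ by $\zeta(r_j)=e^{-j}$, and let $t_j$ be the associated tilt. Choose a nonzero Lipschitz function $\phi:\mathbb R\to[0,1]$, supported in a closed subinterval of $(0,1/2)$ on which $\mathcal P_\infty$ has no zero. Put
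$$\varphi_j(x')=\phi\big(t_jr_j(r_j-\|x'-x\|)\big),\qquad a_j=\tfrac12j^{-q-\beta}.$$

By the exponential limit of $v$, for large $j$ the support of $\varphi_j$ lies in the shell
$$e^{-j-0.6}\le\zeta(\|x'-x\|)\le e^{-j}.$$
These shells are disjoint. Moreover, $\operatorname{Lip}\varphi_j\lesssim j^{(\alpha+1)/2}$ and $a_jj^{-1/p}\le j^{-b(\alpha+1)/2}$. So (25), with the terms $a_j\varphi_j\chi_j$ for large $j$, satisfies (3). We have $f(\cdot|x)=\mathbb 1_{[0,1]}$.

Fix $y$ as in (i) and (iii). Take $j=J+\lfloor Jy\rfloor$, with $J\to\infty$ through powers of two. Choose $n$ so that $h=\hbar_{k_n}$ satisfies $\zeta(h)\sim e^{-j}$. Then $\log n\asymp j$. By (9) and (12), $t_j|h^2-r_j^2|\to0$ and $t/t_j\to1$. Therefore
$$v_0^{-q}\Lambda_h\varphi_j\longrightarrow\int\phi(v)\mathcal P_\infty(v)e^{-v}\,dv\ne0 .$$
Since $v_0\asymp j$, the $j$th term contributes at least $cj^{-\beta}$ in absolute value to $H_{\flat_{l_n}}*\Lambda_hf(y)$.

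Terms with smaller index vanish on the ball. The other terms of the same Haar level vanish on the response window. Terms with index at least $2J$ are supported on a fraction $O(e^{-J(1-y)})$ of the ball, and are negligible by (13). This proves (6). □

### 6.6. Proof of Theorems 1(b) and 2(b)

**Step 1: Blocks of coordinates.** We use blocks $B$ of $N$ indices, with $N$ arbitrarily large and $\min B>N$. Their eigenvalues lie in $[\lambda,C_0\lambda]$, where $C_0$ is fixed. Each block has an amplitude $a\le1/2$ such that
$$aN^{-1/(2p)}\lesssim\lambda^{b/2}.\tag{26}$$

For Theorem 2(b), take $B=(N,2N]$ and $a=\frac12N^{-q/2-\beta}$, where $\beta=\max(\beta_{\rm ae},0)$.

For Theorem 1(b), there is $c>0$ such that infinitely many dyadic classes $\{j:\lambda<\lambda_j\le2\lambda\}$ have at least $c\lambda^{-b}$ elements. Otherwise, summing their sizes would give $j\lambda_j^b\to0$. Take the last half of such a class, rounded down, with $a=1/2$ and $\beta=0$.

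**Step 2: The tilt moves the block norm.** Put $Q(x')=\sum_{j\in B}x_j'^2$ and $\bar Q=\sum_{j\in B}\lambda_j$. Suppose that $C_x\le C_1$ and $\sum_{j\in B}u_j^2\le2N$. Then
$$E_0Q=\bar Q,\qquad -\partial_tE_tQ=\sum_{j\in B}\tau_j^2(1-2\rho_ju_j^2),\qquad \operatorname{Var}_tQ\lesssim N\lambda^2 .$$
For a sufficiently small constant $\theta_0$, the middle expression is comparable to $N\lambda^2$ on $0\le t\le\theta_0/\lambda$. Hence there is a constant $c_0>0$ such that every
$$z\in\mathcal I:=[\bar Q-3c_0N\lambda,\ \bar Q-2c_0N\lambda]$$
equals $E_tQ$ for some $t\asymp1/\lambda$ with $t\le\theta_0/(2\lambda)$. The interval $\mathcal I$ does not depend on $x$.

Let $\phi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For a large constant $L$, choose functions
$$\varphi_i=\phi\big((Q-\bar z_i)/(L\lambda\sqrt N)\big),\qquad 0\le i<J,$$
whose supports in the variable $Q$ are disjoint and contained in $\mathcal I$. Here $J\asymp\sqrt N$ is a power of two. Since $Q\lesssim N\lambda$ on these supports, $\operatorname{Lip}\varphi_i\lesssim\lambda^{-1/2}$.

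**Step 3: Each bump is detected at some radius.** We claim that, for large $N$ and each $i$, there is an interval of radii on which
$$|\Lambda_h\varphi_i|\gtrsim N^{q/2}.\tag{27}$$
The associated tilts are comparable to $1/\lambda$, and $\log\zeta(h)$ varies by at least $1$ on this interval.

Since $\min B>N$, the coordinates outside $B$ contribute at least $D/2$ to $D$. They are independent of $\varphi_i$ under $P_t$. Hence $|c_t(\omega)|\le\Theta_D(\sigma\omega)^{1/2}$. By (15), the function $G(s)=E[\varphi_i\mid S=s]$ satisfies $|G^{(r)}|\lesssim\sigma^{-r}$ for each fixed $r$, throughout the radii under consideration.

Choose $t$ with $E_tQ=\bar z_i$. For large $L$, Chebyshev's inequality gives $E_t\varphi_i\ge7/8$. A second application, to $S$, gives a point $s_1=m(t)+O(\sigma)$ with $G(s_1)\ge3/4$. Points at distance $O(\sigma)$ from $m(t)$ have tilts comparable to $t$, by (9).

If $q=0$, then $G\ge1/2$ on an interval of length comparable to $\sigma$ around $s_1$. The functional $\Lambda_h$ is then a positive average, concentrated where $h^2-S=O(1/t)=o(\sigma)$. This gives (27) on the middle half of that interval.

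If $q\ge1$, the spectrum is polynomial and $D\asymp N$. Put $t'=t(1+L'/\sqrt N)$, with $L'$ a sufficiently large constant. Step 2 and Chebyshev's inequality give $E_{t'}\varphi_i\le1/8$. Since $m(t')=m(t)+O(\sigma)$, there is $s_2=m(t)+O(\sigma)$ with $G(s_2)\le1/4$.

Write $g(d)=G(d^2)$ and $\delta=\sqrt{m(t)/N}$. Then $|g^{(r)}|\lesssim\delta^{-r}$ at radii comparable to $\sqrt{m(t)}$, and $|g'|\gtrsim1/\delta$ at some point between $\sqrt{s_1}$ and $\sqrt{s_2}$. On an interval of length $\ell$, the elementary interpolation inequality reads
$$\|g'\|_\infty\le C_q\big(\ell^{-1}\|g\|_\infty+\ell^{q-1}\|g^{(q)}\|_\infty\big).$$
Take $\ell$ to be a large constant multiple of $\delta$, and recall that $0\le g\le1$. We find a point where $|g^{(q)}|\gtrsim\delta^{-q}$. By the bound on $g^{(q+1)}$, this persists on an interval of length comparable to $\delta$.

For $h$ in that interval, expand $g$ at $h$ to degree $q$. The remainder is $O(N^{(q+1)/2}(1-d/h)^{q+1})$ on $[0,h]$. This follows from Taylor's formula for $d\ge h/2$, and from the size of $g$ and its Taylor polynomial otherwise. By (14) and $v_0\asymp N$,
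$$\Lambda_h\varphi_i=\frac{(-h)^q}{q!}g^{(q)}(h)+O(N^{(q-1)/2}).$$
This proves (27).

In both cases, the interval has length comparable to $\sigma$ in the variable $h^2$. By (12), $\log\zeta$ varies on it by an amount comparable to $t\sigma=\sqrt D\to\infty$. The claim follows.

**Step 4: Assembling one model.** Choose $C_1$ so that $E_0=\{x:C_x\le C_1\}$ has probability at least $1-\varepsilon/2$. This set is compact: it is closed and bounded, and its coordinate tails are bounded uniformly by $C_1\sum_j\min(\lambda_j,\lambda_r)\to0$ as $r\to\infty$. Since $\mu$ has full support, $\inf_{x\in E_0}\zeta_x(h)>0$ for every $h>0$.

Take a sequence of blocks $B_m$, with parameters $N_m,\lambda^{(m)},a_m,J_m$ and bumps $\varphi_{m,i}$. Let $E$ consist of the $x\in E_0$ such that, for every $m$,
$$\sum_{j\in B_m}u_j^2\le2N_m,\qquad Q_m(x)\ge\bar Q_m-c_0N_m\lambda^{(m)} .$$
By Chebyshev's inequality, the $m$th pair of conditions fails with probability $O(1/N_m)$. The union of the supports of the $m$th bumps also has probability $O(1/N_m)$. Its distance from $E$ is at least $c\sqrt{N_m\lambda^{(m)}}$.

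By (9), the radii in Step 3 lie in $[\sqrt{\lambda^{(m)}},R_m]$ for large $m$, where $R_m\to0$ does not depend on $x\in E$. We may take $R_m\ge\sqrt{\lambda^{(m)}}$. Choose the blocks so far apart that $\mu(E)\ge1-\varepsilon$ and, for every $m'>m$,
$$2R_{m'}<c\sqrt{N_m\lambda^{(m)}},\qquad \sum_{r>m}N_r^{-1}\le a_mN_m^{-2q-\kappa-1}\inf_{x\in E_0}\zeta_x\big(\sqrt{\lambda^{(m)}}\big).\tag{28}$$
Define
$$f(y|x')=\mathbb 1_{[0,1]}(y)+\sum_ma_m\,\phi\Big(\frac{\operatorname{dist}(x',E)}{R_m}\Big)\sum_{0\le i<J_m}\varphi_{m,i}(x')\chi_{J_m+i}(y).$$
By (28), the terms have disjoint supports in $x'$. Their factors in $x'$ have Lipschitz constants $O((\lambda^{(m)})^{-1/2})$. Observation (ii) and (26) show that this is a bounded model satisfying (3). It equals $\mathbb 1_{[0,1]}$ for $x'\in E$.

Fix $x\in E$, and $y$ as in (i) and (iii). For large $m$, put $i=\lfloor J_my\rfloor$. Almost surely, some $h=\hbar_{k_n}$ lies in the interval given by Step 3. By (12), $N_m\lesssim\log n$, with $N_m\asymp\log n$ for a polynomial spectrum.

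On this ball, the earlier levels vanish and the cutoff of level $m$ equals $1$. By (13) and (28), the later levels contribute $O(a_m/N_m)$. At level $m$, only the $i$th Haar function meets the response window, and it is constant there. Therefore
$$|H_{\flat_{l_n}}*\Lambda_hf(y)-1|\gtrsim a_mN_m^{q/2}\asymp N_m^{-\beta}.$$
Lemma 1 gives (6). □

**Remark.** For $p=\infty$, both counterexamples can also be made Lipschitz in $y$. Keep one bump per level, namely $j=J$ in Section 6.5 and $i=0$ in Section 6.6. On $[0,1]$, replace the base density by $1-\cos2\pi y$, and each Haar function by $(1-\cos2\pi y)\sin2\pi y$. Convolution with $H_\flat$ changes these two functions by $O(\flat)$, so the same proofs give (6). The necessary conditions for $p=\infty$ thus remain necessary under the joint Hölder condition of [1].
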